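# SGD vs GD: Rank Deficiency from a 2 × 2 Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of a theorem of Varre, Sagitova and Flammarion on two-layer linear networks: gradient flow conserves the Gram *determinant* of the parameters, and label noise makes it decay at an explicit exponential rate. The proof considers one label at a time. A step along a single label stretches one direction by $1+\varepsilon$ and shrinks another by $1-\varepsilon$, so it multiplies the Gram determinant by $(1-\varepsilon^2)^2$. Itô's formula turns this identity into the theorem, for every width and every initialization. No matrix inverse and no formula for the derivatives of a determinant is needed. The same method yields the *repulsion* equation for the eigenvalues, without any equation for the eigenvectors.

## 1 Introduction

The noise in stochastic gradient descent influences which solution an overparameterized network reaches, and often favors solutions of low rank. Exact descriptions of this effect are scarce. Varre et al. [2024] found one for two-layer linear networks. They collect both layers in a matrix $\Theta$ and show that $\det(\Theta^\top\Theta)$ is constant under gradient flow, whereas under label noise it decays exponentially and deterministically.

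Their proof applies Itô's formula to the determinant as a function of all the entries of $\Theta^\top\Theta$. The inverse of this matrix appears throughout the computation and cancels at the end. This suggests a question:

*Can the decay rate be read directly from the update rule?*

It can, once the update is split according to the labels. The results are arranged as follows.

- In Section 4, we obtain the determinant theorem of Varre et al. [2024, Theorems 4.1 and 4.2] from one $2\times2$ determinant. The complete proof is in Appendix A.1.
- In Section 5, we use the same splitting to derive their equation for the eigenvalues (their Theorem 5.1).
- In Section 6, we recover the most general form of their determinant theorem (their Theorem B.3), which allows any traceless drift and noise.

The statements are due to those authors. The contribution here is the proof.

## 2 Related Work

**Label noise and linear networks.** Blanc et al. [2020] and Damian et al. [2021] relate label noise to an implicit penalty on curvature, and Pillaud-Vivien et al. [2022] relate it to sparsity in diagonal networks. For two-layer linear networks, Zhang et al. [2026] study the escape from the lazy regime, and Stéphanovitch and Stromme [2026] prove low-rank recovery in matrix sensing. The closest work is Varre et al. [2024], from which we take the block form of the dynamics. Their Lemma B.4, on discrete steps with square $\Theta$, already pairs the eigenvalues $1\pm\eta\sigma$ of an update matrix. We observe that the rank-one case of this pairing is enough to prove the continuous-time theorem.

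**Determinants of linear stochastic equations.** The determinant of the fundamental matrix of a linear Itô equation is given by a stochastic Liouville formula [Vrkoč, 1978, Berger, 1983]. Krylov [2013, Lemma 3.1] gives a short proof, and Behme and Mentemeier [2024] treat Lévy noise. The determinant theorem can be deduced from this formula, but the formula contains the main computation, so we do not use it. We cite the two early notes for priority and have not examined their proofs. The comparison in Section 4 refers to Krylov's.

**Eigenvalues of matrix diffusions.** Varre et al. [2024] follow Bru [1989] and evolve eigenvalues and eigenvectors jointly. Section 5 instead uses second-order perturbation, an idea of Dyson [1962]; see also Tao [2012, Sections 1.3 and 3.1]. Evaluating Itô's formula along each noise direction separately is standard in that literature [Huang et al., 2022, Li et al., 2026].

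## 3 Linear networks and label noise, one label at a time

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $e_j$ for coordinate vectors. For $A\in\mathbb R^{p\times k}$ and any matrix $\Theta$, set

$$
N(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad F(\Theta)=\det(\Theta^\top\Theta).
$$

**Vector regression.** The inputs $x_1,\dots,x_n\in\mathbb R^p$ are the rows of $X$, and the labels form $Y\in\mathbb R^{n\times k}$. The network has layers $W_1\in\mathbb R^{p\times l}$ and $W_2\in\mathbb R^{l\times k}$, and its loss is $\frac12\|XW_1W_2-Y\|^2$. Put $\Theta=[W_1^\top\mid W_2]\in\mathbb R^{l\times(p+k)}$, and fix an arbitrary initialization $\Theta_0$.

**Stochastic gradient flow.** For step size $\eta>0$ and noise intensity $\delta\ge0$, the model of Varre et al. [2024, Equation (3.6)] is the Itô equation

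$$
\mathrm d\Theta=\Theta\,N(X^\top\mathrm dZ),\qquad
\mathrm dZ=(Y-XW_1W_2)\,\mathrm dt+\sqrt{\eta\delta}\,\mathrm dB, \tag{3.1}
$$

where $B$ is a standard Brownian motion in $\mathbb R^{n\times k}$. Gradient flow is the case $\delta=0$. The coefficients are polynomial, so there is a unique solution up to an explosion time $\tau_\infty$.

**Splitting by labels.** Since $X^\top\mathrm dZ=\sum_{i,j}x_ie_j^\top\,\mathrm dZ_{ij}$, Equation (3.1) reads

$$
\mathrm d\Theta=\sum_{i=1}^n\sum_{j=1}^k\Theta N_{ij}\,\mathrm dZ_{ij},\qquad N_{ij}=N(x_ie_j^\top). \tag{3.2}
$$

Each $Z_{ij}$ has quadratic variation $\eta\delta t$, and distinct entries have zero covariation.

**Itô's formula.** Let $\mathrm d\theta=\sum_m h_m\,\mathrm dZ_m$, with continuous adapted directions $h_m$ and continuous real semimartingales $Z_m$. As long as $\theta$ stays in an open set on which $f$ is $C^2$, Itô's formula [Revuz and Yor, 1999, Chapter IV, §3] states that

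$$
\mathrm df(\theta)=\sum_m Df(\theta)[h_m]\,\mathrm dZ_m+\frac12\sum_{m,m'}D^2f(\theta)[h_m,h_{m'}]\,\mathrm d[Z_m,Z_{m'}]. \tag{3.3}
$$

When $\mathrm d[Z_m,Z_{m'}]=\kappa\,\mathbf 1_{m=m'}\,\mathrm dt$, only derivatives along the lines $\theta+\varepsilon h_m$ occur. The formula then says that

$$
\begin{gathered}
f(\theta+\varepsilon h_m)=f(\theta)+\alpha_m\varepsilon+\beta_m\varepsilon^2+o(\varepsilon^2)\ \text{ for all } m\\
\Longrightarrow\qquad \mathrm df(\theta)=\sum_m\alpha_m\,\mathrm dZ_m+\kappa\sum_m\beta_m\,\mathrm dt .
\end{gathered} \tag{3.4}
$$

## 4 Separation of the two flows through the determinant

### 4.1 Determinant evolution with and without noise

One statement covers both flows.

**Theorem 4.1** (Varre et al. [2024, Theorems 4.1 and 4.2]). *For all data, all widths and all initializations, the solution of (3.1) satisfies, almost surely for all $t<\tau_\infty$,*

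$$
\mathrm d\det(\Theta^\top\Theta)=-2\eta\delta k\operatorname{tr}(X^\top X)\,\det(\Theta^\top\Theta)\,\mathrm dt .
$$

*Consequently,*

$$
\det(\Theta_t^\top\Theta_t)=\det(\Theta_0^\top\Theta_0)\,\exp\{-2\eta\delta k\operatorname{tr}(X^\top X)\,t\}.
$$

*In particular, gradient flow conserves the determinant.*

The proof, in Appendix A.1, substitutes into (3.4) the identity

$$
F(\Theta+\varepsilon\Theta N_{ij})=\big(1-\varepsilon^2\|x_i\|^2\big)^2F(\Theta). \tag{4.1}
$$

There is no term in $\varepsilon$, which removes the residual and the Brownian increment together. The term in $\varepsilon^2$ gives the rate: each of the $k$ labels of the input $x_i$ contributes $2\eta\delta\|x_i\|^2$.

**Comparison with other proofs.** We know three other routes to the theorem.

- *Through the Gram matrix.* Varre et al. [2024] derive an equation for $M=\Theta^\top\Theta$ and express the gradient and Hessian of the determinant through $M^{-1}$. They then contract two four-index sums and cancel the terms that still contain $M^{-1}$. As written, this requires $M$ to be invertible.
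- *Through the Liouville formula.* One constructs the fundamental matrix $\Phi$, shows that $\Theta=\Theta_0\Phi$, and computes $\det\Phi$. In Krylov [2013], the last step uses the same gradient and Hessian, followed by an argument that the determinant never vanishes.
- *Through Stratonovich calculus.* One converts (3.1) to Stratonovich form by computing the correction matrix, and then applies the chain rule and Jacobi's formula for the derivative of a determinant. This standard route is the shortest of the three.

Beyond Itô's formula, the present proof uses only multiplicativity of the determinant and its value on a $2\times2$ matrix. It introduces no auxiliary process and does not change calculus. The drift and singular initializations need no separate treatment.

### 4.2 Validity for all times

Varre et al. [2024] remark that the solution does not explode. Theorem 4.1 does not rely on this, but we include the usual Lyapunov argument [Khasminskii, 2012] in Appendix A.2.

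**Proposition 4.2.** *Almost surely $\tau_\infty=\infty$. Hence Theorem 4.1 holds for all $t\ge0$.*

**Limitations.** The new proof leaves the scope of the theorem unchanged. If $l<p+k$, both sides vanish identically. If the initial determinant is positive, it remains positive at every finite time, so the loss of rank is asymptotic.

## 5 Repulsion of the eigenvalues by the same method

**Scalar regression.** As in Varre et al. [2024, Section 5], take $k=1$, $X=I_p$, $l\le p$ and $\delta>0$. Write $W=W_1$, $a=W_2$ and $y=Y$. With $\eta\delta t$ as the new time variable, (3.1) becomes

$$
\mathrm dW=\mathrm dZ\,a^\top,\qquad \mathrm da=W^\top\mathrm dZ,\qquad
\mathrm dZ=\frac{y-Wa}{\eta\delta}\,\mathrm dt+\mathrm dB. \tag{5.1}
$$

Let $s_1\ge\dots\ge s_l$ be the eigenvalues of $W^\top W$. Choose a singular value decomposition $W=U\operatorname{diag}(\sqrt{s})V^\top$, with $U^\top U=V^\top V=I_l$, as a Borel function of $(W,a)$. Fix the signs of the column pairs $(u_i,v_i)$ so that $c=V^\top a$ has nonnegative entries. This sign convention is implicit in the original statement.

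**Theorem 5.1** (Varre et al. [2024, Theorem 5.1]). *Suppose the eigenvalues are initially distinct, and let $\tau$ be the first time two of them meet. For finite $t\le\tau$,*

$$
\mathrm ds_i=p\,c_i^2\,\mathrm dt+\sum_{j\ne i}\frac{s_ic_j^2+s_jc_i^2}{s_i-s_j}\,\mathrm dt
+2\sqrt{s_ic_i^2}\left(\frac{\langle u_i,y\rangle-\sqrt{s_ic_i^2}}{\eta\delta}\,\mathrm dt+\mathrm d\tilde B_i\right), \tag{5.2}
$$

*where $\tilde B=\int U^\top\mathrm dB$ is a standard Brownian motion in $\mathbb R^l$.*

The proof, in Appendix A.3, applies (3.4) to $s_i$ in place of $F$. The repulsion appears in the $\varepsilon^2$ coefficient of a simple eigenvalue. The singular vectors serve only as a basis at a fixed time, so their stochastic evolution is never computed.

## 6 Generalization to other losses and noise models

**Traceless drivers.** The determinant argument also works without the block structure and with correlated noise. The exact identity (4.1) is then replaced by its expansion to second order (Appendix A.4).

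**Theorem 6.1.** *Let $L$ be a continuous semimartingale with values in the real $d\times d$ matrices of trace zero, and let $\Theta\in\mathbb R^{l\times d}$ solve $\mathrm d\Theta=\Theta\,\mathrm dL$. Put $Q=\sum_{r,s}[L_{rs},L_{sr}]$, so that $\mathrm dQ=\operatorname{tr}(\mathrm dL\,\mathrm dL)$. Then*

$$
\mathrm dF(\Theta)=-F(\Theta)\,\mathrm dQ,\qquad F(\Theta_t)=F(\Theta_0)\,e^{-Q_t}.
$$

Taking $\mathrm dL=J\,\mathrm dt+\mathrm d\xi$ gives Theorem B.3 of Varre et al. [2024].

**General losses and minibatch noise.** For a loss $\widehat{\mathcal L}(W_1W_2)$, take $\mathrm dL=N(-\nabla\widehat{\mathcal L}\,\mathrm dt+\sqrt\eta\,\mathrm dK)$. Here $K$ is a continuous local martingale in $\mathbb R^{p\times k}$ whose entries have instantaneous covariance matrix $\Sigma_t$. Since $\operatorname{tr}(N(A)^2)=2\|A\|^2$, the theorem gives

$$
F(\Theta_t)=F(\Theta_0)\exp\Big\{-2\eta\int_0^t\operatorname{tr}\Sigma_s\,\mathrm ds\Big\}.
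$$

Gradient flow corresponds to $K=0$, and label noise to $K=\sqrt\delta\,X^\top B$.

## 7 Conclusion

Conservation of the determinant under gradient flow and its decay under label noise come from the first and second Taylor coefficients of one polynomial, $(1-\varepsilon^2\|x_i\|^2)^2$. Expanding an eigenvalue along the same directions gives the repulsion equation. We have not addressed whether the eigenvalues can collide, or how the solutions of (5.2) behave at large times.

## A Proofs

### A.1 The determinant theorem

*Proof of Theorem 4.1.* If $x_i\neq0$, take an orthonormal basis of $\mathbb R^{p+k}$ that begins with $(x_i/\|x_i\|,0)$ and $(0,e_j)$. In this basis, $I+\varepsilon N_{ij}$ is the identity apart from its leading $2\times2$ block, so

$$
\det(I+\varepsilon N_{ij})=\det\begin{bmatrix}1&\varepsilon\|x_i\|\\ \varepsilon\|x_i\|&1\end{bmatrix}=1-\varepsilon^2\|x_i\|^2 .
$$

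This also holds if $x_i=0$. For any square $G$ we have $F(\Theta G)=\det(G^\top\Theta^\top\Theta G)=(\det G)^2F(\Theta)$. Therefore

$$
F(\Theta+\varepsilon\Theta N_{ij})=\big(1-\varepsilon^2\|x_i\|^2\big)^2F(\Theta).
$$

The coefficient of $\varepsilon$ is $0$, and that of $\varepsilon^2$ is $-2\|x_i\|^2F(\Theta)$. Itô's formula (3.4), applied to (3.2), gives

$$
\mathrm dF(\Theta)=-2\eta\delta\sum_{i=1}^n\sum_{j=1}^k\|x_i\|^2\,F(\Theta)\,\mathrm dt=-2\eta\delta k\operatorname{tr}(X^\top X)\,F(\Theta)\,\mathrm dt .
$$

On each path this is a linear ordinary differential equation, and its solution is the stated exponential. ∎

### A.2 Non-explosion

*Proof of Proposition 4.2.* Put $P=XW_1W_2$ and $\gamma=\eta\delta k\operatorname{tr}(X^\top X)$. The upper right block of $\Theta^\top\Theta$ is $W_1W_2$, so

$$
\|\Theta+\varepsilon\Theta N_{ij}\|^2=\|\Theta\|^2+4\varepsilon P_{ij}+\varepsilon^2\|\Theta N_{ij}\|^2,
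\qquad \|\Theta N_{ij}\|\le\|x_i\|\,\|\Theta\|.
$$

By (3.4), the drift of $\|\Theta\|^2$ is at most

$$
4\langle P,Y-P\rangle+\gamma\|\Theta\|^2=\|Y\|^2-\|Y-2P\|^2+\gamma\|\Theta\|^2\le\|Y\|^2+\gamma\|\Theta\|^2 .
$$

Let $\tau_R$ be the first time that $\|\Theta\|$ reaches $R>\|\Theta_0\|$. Up to $\tau_R$, the Brownian integral has a bounded integrand and hence mean zero. Grönwall's inequality gives

$$
R^2\,\mathbb P(\tau_\infty\le t)\le\mathbb E\|\Theta_{t\wedge\tau_R}\|^2\le\big(\|\Theta_0\|^2+t\|Y\|^2\big)e^{\gamma t}.
$$

Let $R\to\infty$, and then $t\to\infty$. ∎

### A.3 The eigenvalue equation

*Proof of Theorem 5.1.* Since $U$ is predictable and $U^\top U=I_l$, the continuous local martingale $\tilde B$ has covariation $tI_l$. By Lévy's characterization it is a standard Brownian motion.

By the implicit function theorem, a simple eigenvalue and a suitably normalized eigenvector depend smoothly on the matrix. Before $\tau$ we may therefore apply (3.4), with $\kappa=1$, to $f(W)=s_i$ and $\mathrm dW=\sum_{m=1}^pe_ma^\top\mathrm dZ_m$.

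Fix a time and an index $m$. In the basis $V$, the Gram matrix of $W+\varepsilon e_ma^\top$ is

$$
H=\operatorname{diag}(s)+\varepsilon(cg^\top+gc^\top)+\varepsilon^2cc^\top,\qquad g_j=\sqrt{s_j}\,U_{mj}.
$$

Let $\lambda=s_i+O(\varepsilon)$ be its $i$-th eigenvalue, with eigenvector $w=e_i+O(\varepsilon)$ normalized by $w_i=1$. The off-diagonal entries of $H$ are $O(\varepsilon)$. Hence row $j\ne i$ of $Hw=\lambda w$ gives $w_j=H_{ji}/(s_i-s_j)+O(\varepsilon^2)$, and row $i$ then gives

$$
\lambda=H_{ii}+\sum_{j\ne i}H_{ij}w_j
=s_i+2\varepsilon c_ig_i+\varepsilon^2\Big(c_i^2+\sum_{j\ne i}\frac{(c_ig_j+c_jg_i)^2}{s_i-s_j}\Big)+O(\varepsilon^3).
$$

The columns of $U$ are orthonormal, so the sum of $g_ig_j$ over $m$ is $s_i\mathbf 1_{i=j}$. Thus (3.4) yields

$$
\mathrm ds_i=2c_i\sqrt{s_i}\,\langle u_i,\mathrm dZ\rangle+\Big(p\,c_i^2+\sum_{j\ne i}\frac{s_jc_i^2+s_ic_j^2}{s_i-s_j}\Big)\mathrm dt .
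$$

As $\langle u_i,Wa\rangle=c_i\sqrt{s_i}=\sqrt{s_ic_i^2}$, this is (5.2) for $t<\tau$.

To include a finite endpoint $\tau$, sum the integrated equations over $i\le r$. The repulsion terms with $i,j\le r$ cancel in pairs, and those with $i\le r<j$ are nonnegative. Every other term has a finite limit as $t\uparrow\tau$, because $(W,a)$ is continuous on $[0,\tau]$ by Proposition 4.2. Since $r$ is arbitrary, each repulsion term is integrable on $[0,\tau]$, and (5.2) extends to $\tau$ by continuity. ∎

### A.4 Traceless drivers

*Proof of Theorem 6.1.* Let $A$ be traceless, with complex eigenvalues $\lambda_r$. Then $\sum_r\lambda_r=0$ and $2\sum_{r<s}\lambda_r\lambda_s=-\operatorname{tr}(A^2)$, so

$$
F(\Theta+\varepsilon\Theta A)=F(\Theta)\prod_r(1+\varepsilon\lambda_r)^2=F(\Theta)\big(1-\varepsilon^2\operatorname{tr}(A^2)+O(\varepsilon^3)\big).
$$

Reading off the two coefficients and polarizing the second gives, for traceless $A$ and $A'$,

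$$
DF(\Theta)[\Theta A]=0,\qquad \tfrac12D^2F(\Theta)[\Theta A,\Theta A']=-F(\Theta)\operatorname{tr}(AA').
$$

Write $L=\sum_mA_mZ_m$ in a fixed basis $(A_m)$ of the traceless matrices. Formula (3.3), with $h_m=\Theta A_m$, gives

$$
\mathrm dF(\Theta)=-F(\Theta)\sum_{m,m'}\operatorname{tr}(A_mA_{m'})\,\mathrm d[Z_m,Z_{m'}]=-F(\Theta)\,\mathrm dQ .
$$

The process $Q$ is continuous and of finite variation, so $\mathrm d\big(e^{Q}F(\Theta)\big)=0$. ∎
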